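# WHITENING BY WINDOWING IN TOTAL VARIATION AND CRITICAL BANDWIDTHS FOR NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

The whitening by windowing principle says that a local smoother behaves for a time series as it does for independent data. It is usually verified for one estimator at a time. We ask whether it holds for all of them at once, that is, whether the unordered observations in a shrinking window are close in total variation to those of an independent sample.

For absolutely regular processes with $\beta(r)=O(r^{-a})$ and windows of probability $n^{-\gamma}$, we find the critical exponent. It is $\gamma=(k+a)/(k+ka)$ if the joint densities up to order $k$ are bounded, and $\gamma=(1-a)/(1+a)$ if the two-sided conditional densities are bounded. Narrower windows are always whitened, while for wider ones the distance can tend to one. Geometric weak dependence in the sense of Doukhan and Louhichi cannot replace mixing for any $0<\gamma<1$.

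*Key words and phrases.* Absolute regularity, local bootstrap, nonparametric estimation, Poisson approximation, total variation, weak dependence.

## 1. Introduction

A kernel estimator at a point $x$ uses only the observations in a small window around $x$, and it ignores their time order. Under short range dependence, its limiting distribution is the same as for independent data. This was proved for mixing processes by Robinson [18] and named *whitening by windowing* by Hart [11].

Ango Nze, Bühlmann and Doukhan [1] established the principle for kernel regression and its local bootstrap under the weak dependence condition of [9], assuming bounded bivariate densities. They suggested that it extends to many other windowing methods, also for nonmixing data. We ask when it extends to *every* such method. Equivalently, when can no test detect the dependence from the content of a window?

If the window has probability $w$, a sample of size $n$ typically contains about $nw^2$ pairs of successive visits. Poisson process approximation gives a positive answer when these pairs are absent, but the condition $nw^2\to0$ excludes the usual bandwidths. For $w=n^{-1/5}$ the window contains about $n^{3/5}$ dependent pairs. One has to show that they cannot be found once the time labels are removed.

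We prove two bounds of this kind. The first extends the density assumption of [1] from pairs to $k$-tuples and replaces $nw^2$ by $nw^k$. The second assumes moments of conditional densities and allows nonsummable mixing coefficients. Each gives the exact critical bandwidth for its class of processes, and neither needs smoothness or a Markov property. We also show that the answer is negative under weak dependence alone.

Section 2 introduces the framework, Section 3 gives examples and Section 4 explains the statistical consequences. The results are stated and compared with earlier work in Section 5, and proved in Section 6.

## 2. Windows and dependence

**2.1. Definition.** Let $(Z_t)_{t\in\mathbb Z}$ be strictly stationary, with values in a standard Borel space and marginal law $\pi$. A window is a measurable set $W$ with $0<w=\pi(W)\le1/2$. In regression, $Z_t=(X_t,Y_t)$ and $W=\{(u,y):|u-x|\le h\}$. We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

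DEFINITION 1. The *content* of the window is the point measure
$$\Xi_n=\sum_{t=1}^n\mathbb 1_{\{Z_t\in W\}}\delta_{Z_t}.$$
The *whitening error* $\Delta_n(W)$ is the total variation distance between the law of $\Xi_n$ and its law when the $Z_t$ are i.i.d. with distribution $\pi$.

The mixing coefficient $\beta(r)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge r}$ and the product of their laws. Put $V_t=Z_t$ if $Z_t\in W$, and let $V_t$ be a blank symbol $\partial$ otherwise. Denote by $\nu$ the law of $V_t$ and by $\beta_W(r)\le\beta(r)$ the mixing coefficients of $(V_t)$.

**2.2. Density conditions.** We use one of the following assumptions, with a constant $M\ge1$.

**(A$_k$)** For each set $S$ of $d\le k$ times, the law of $(Z_t)_{t\in S}$ restricted to $W^d$ has a density $f_S$ with respect to $\pi^d$, and $\int_{W^d}f_S^2\,d\pi^d\le M^2w^d$.

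**(B$_p$)** For each finite set $T$ and each $t\notin T$, the conditional law of $V_t$ given $V_T=(V_s)_{s\in T}$ has a density $q_t(\cdot|T)$ with respect to $\nu$, and $\mathbb E\int_Wq_t(z|T)^p\,\pi(dz)\le M^pw$.

Both hold if the densities involved are bounded by $M$. Condition (A$_2$) is the counterpart of the density assumption in (5.4) of [1]. For a sequence of windows, $M$ is understood not to depend on the window.

**2.3. Available tools.** Functions of $m$ time intervals at mutual distances at least $r$ have a joint law within $(m-1)\beta(r)$ of the product law, by induction on $m$. If two such functions $\eta,\eta'$ are centered and Hilbert-valued, then
$$|\mathbb E\langle\eta,\eta'\rangle|\le2\beta(r)^{1-2/p}\|\eta\|_p\|\eta'\|_p\qquad(p>2).\tag{2.1}$$
This is Hölder's inequality for the variation measure of the difference between the joint and product laws.

Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, and put $D_zF(\xi)=F(\xi+\delta_z)-F(\xi)$. For bounded $F$, Theorem 1.1 of [16] gives
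$$\mathbb EF(\Pi)^2=\sum_{d\ge0}\frac1{d!}\int\big(\mathbb ED_{z_1}\cdots D_{z_d}F(\Pi)\big)^2\mu^d(dz).\tag{2.2}$$

Finally, the binomial $(n,w)$ and Poisson $(nw)$ laws are within $w$ in total variation [4]. Hence the content of $W$ in an i.i.d. sample is within $w$ of the Poisson process with intensity $n\pi|_W$.

## 3. Examples

Assume here that $X_t$ is real and that its density is bounded below near $x$.

**3.1. Causal models.** If the conditional density of $X_t$ given the past is bounded, then $(X_t)$ satisfies (A$_k$) for every $k$. This covers causal linear processes with a bounded innovation density. It also covers the AR–ARCH model
$$X_t=r(X_{t-1})+s(X_{t-1})\xi_t$$
with such innovations and $\inf s>0$. Conditions for geometric decay of $\beta(r)$ in these models are given in [8].

**3.2. Hidden processes and Gaussian sequences.** Suppose that the $X_t$ are independent given a latent process, with uniformly bounded conditional densities, as in regime switching models. Then (B$_p$) holds for all $p$ with the same $M$. This is also true for a Gaussian sequence whose spectral density has an integrable reciprocal, since the conditional variance of $X_0$ given all other values is then positive.

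**3.3. Responses.** Let $Y_t=g(X_t,\varepsilon_t)$, where the $\varepsilon_t$ are i.i.d. and independent of $(X_t)$. Then $Z_t=(X_t,Y_t)$ inherits the mixing coefficients and both density conditions from $X_t$.

The choice $Y_t=X_{t+1}$ violates the conditions, and it has to be excluded. Two successive visits produce a tie between a response and a regressor. Even for i.i.d. uniform $X_t$, this gives $\Delta_n\to1$ when $nh^2\to\infty$.

## 4. Statistics computed from a window

**4.1. Point estimation.** Call a possibly randomized function of $\Xi_n$ a *window statistic*. With a compactly supported kernel, examples are local polynomial, local quantile and local likelihood estimators. Tuning parameters may be selected from the content of the window by any rule.

The law of every window statistic is within $\Delta_n(W)$ of its law under independence. Thus $\Delta_n\to0$ transfers all its distributional limit theorems from the i.i.d. case, whatever the rate and the limit law.

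**4.2. Interval estimation with local bootstrap.** Take a kernel supported in $[-1,1]$, a bandwidth $h$ and a pilot bandwidth $b$. The local bootstrap interval of [1], Section 4.2, is a window statistic for $W=\{|u-x|\le h+b\}$. Its coverage probability therefore differs from that under independence by at most $\Delta_n(W)$, whether or not the bias is negligible.

## 5. Asymptotic properties

**5.1. Joint densities of finite order.**

THEOREM 1. *Assume* (A$_k$) *for some $k\ge2$. There is a constant $C$, depending only on $k$ and $M$, such that for all integers $n,\ell\ge1$,*
$$\Delta_n(W)\le C\Big(\ell w+n\ell^{k-1}w^k+\frac n\ell\,\beta(\ell)\Big).$$

REMARK 1. For the geometrically mixing models of Section 3.1, take $\ell$ to be a large multiple of $\log n$ and $k$ large. This gives
$$\Delta_n=O(w\log n)\qquad\text{whenever }w\asymp n^{-\gamma},\ 0<\gamma<1.$$
For $\gamma>1/3$ the error is $o((nw)^{-1/2})$, so one-term Edgeworth expansions transfer as well.

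**5.2. Conditional densities.** Under (B$_p$), much slower mixing is allowed.

THEOREM 2. *Assume* (B$_p$) *for some $p\ge4$, and let $n\ge3$ and $nw\ge1$. With an absolute constant $C$,*
$$\Delta_n(W)^2\le\big(pMn^{1/p}\log n\big)^C\Bigg(\min_{\ell\ge1}\{\ell^2w^2+\beta(\ell)\}+w\sum_{1/w<r\le\sqrt{n/w}}\beta(r)\Bigg).$$

If the conditional densities are bounded, the choice $p=\max(4,\log n)$ makes the first factor a power of $\log n$.

**5.3. Critical bandwidths.** For $a>0$ and $k\ge2$, set
$$\gamma_k(a)=\frac{k+a}{k(1+a)},\qquad\gamma_*(a)=\frac{1-a}{1+a}.$$

THEOREM 3. *Let $0<\gamma<1$. Consider processes with $\beta(r)=O(r^{-a})$ and windows with $\pi(W_n)\asymp n^{-\gamma}$.*

(i) *If $\gamma>\gamma_k(a)$, then* (A$_k$) *implies $\Delta_n(W_n)\to0$. If $\gamma<\gamma_k(a)$, there is such a process, real-valued and with bounded joint densities up to order $k$, for which* (A$_k$) *holds and $\Delta_n([-n^{-\gamma},n^{-\gamma}])\to1$.*

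(ii) *If $\gamma>\gamma_*(a)$ and* (B$_p$) *holds for every $p$, with $M$ depending on $p$, then $\Delta_n(W_n)\to0$. If $\gamma<\gamma_*(a)$, there is such a process, with uniform marginal on $[-1,1]$ and conditional densities $q_t\le3/2$, for which $\Delta_n([-n^{-\gamma},n^{-\gamma}])\to1$.*

REMARK 2. Consider the bandwidth $n^{-1/5}$. Bounded densities up to order five do not suffice for any $a$, and order six suffices for $a>24$. Bounded conditional densities suffice for $a>2/3$, but not for $a<2/3$.

REMARK 3. We do not treat equality in the thresholds. If only the conditional density given the past is bounded, part (i) gives whitening for $\gamma>1/(1+a)$. We do not know whether this can be lowered to $\gamma_*(a)$.

For $a\ge1$ and bounded conditional densities, Theorem 2 bounds $\Delta_n$ by $w^{a/(a+2)}$ times a power of $\log n$. This exponent is optimal over the class.

PROPOSITION 1. *For each $a>0$ there are $c,C,w_0>0$ with the following property. For every $w\le w_0$, some stationary process with uniform marginal on $[-1,1]$, $q_t\le3/2$ and $\beta(r)\le Cr^{-a}$ satisfies*
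$$\Delta_n([-w,w])\ge cw^{a/(a+2)}\qquad\text{for all }n\ge1/w.$$

**5.4. Weak dependence.** In the notation of [1], a process is $(\theta,\mathcal L,\psi_1')$-weakly dependent if $\theta_r\downarrow0$ and
$$|\operatorname{Cov}(F,G)|\le v\operatorname{Lip}(G)\,\theta_r.$$
Here $F$ and $G$ are Lipschitz functions bounded by 1, $F$ depends on finitely many values at times $\le0$, and $G$ on $v$ values at times $\ge r$.

PROPOSITION 2. *There is a causal Bernoulli shift with uniform marginal on $[0,1]$ and $q_t\le2$ which is $(\theta,\mathcal L,\psi_1')$-weakly dependent with $\theta_r=2^{2-r}$, and for which $\Delta_n(W_n)\to1$ for all intervals $W_n\subset[0,1]$ of length $n^{-\gamma}$, $0<\gamma<1$.*

This process meets the dependence and joint density assumptions of the central limit theorems in [1]. Those assumptions whiten the kernel estimator, but not every windowing method.

**5.5. Comparison with other frameworks.** The results in [1], [5] and [18] concern particular estimators. They need fewer density assumptions than ours, but they require summable dependence coefficients.

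The closest statistical result is due to Neumann [17]. He couples a mixing sample with an independent one so that every rectangle of volume $w$ contains $O((n^{1/2}w+1)\log n)$ unmatched points. This controls, uniformly in $x$, estimators which are stable under a change of that many points. Our results concern one given window, and they leave no unmatched point in it with probability $1-\Delta_n$.

The Chen–Stein bounds for a whole point configuration [2, 3] contain a term of order $nw^2$, as does Theorem 1 for $k=2$. Theorem 3(i) shows that this barrier cannot be passed with bivariate densities alone.

De Bernardini, Gallesco and Popov [7] compare an entire unordered Markov sample with an independent one in total variation, uniformly in $n$. Their bound is small for Hölder transition densities which are uniformly close to the stationary density. Han and Niles-Weed [10] treat permuted independent variables with different laws. In our setting the dependence need be neither small nor Markovian, and the gain comes from the window.

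The proof of Theorem 1 transfers the expansion of Tikhomirov [20] and the factorization idea of Heinrich [12] to point processes. Related signed approximations were used for lattice sums in [6] and for independent summands in [19]. The proof of Theorem 2 draws on the entropy approach to Poisson approximation [15], the Hellinger process [14] and dyadic decompositions as in [13].

## 6. Proofs

### 6.1. Joint densities of finite order

PROOF OF THEOREM 1. Constants $C$ depend only on $k$ and $M$. Put $\lambda=\ell w$. We may assume that $\lambda$ is smaller than a suitable constant, since otherwise the bound is trivial.

The finite signed measures on the space of finite point configurations in $W$ form a commutative Banach algebra under convolution, with the variation norm $\|\cdot\|$. Its unit $1$ is the mass at the empty configuration. Let $e_z$ be the unit mass at $\delta_z$. Integrals and expectations of such measures are taken setwise. For $g\in L^2(W^d)$, define
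$$[g]=\int_{W^d}\prod_{i=1}^d(e_{z_i}-1)\,g(z)\,\pi^d(dz),\qquad\langle g\rangle^2=w^{-d}\int_{W^d}g^2\,d\pi^d.$$
Then $[g][g']=[g\otimes g']$ and $\langle g\otimes g'\rangle=\langle g\rangle\langle g'\rangle$. The Poisson process with intensity $s\pi|_W$ has law $P_s=\exp(s[\mathbb 1_W])$. Moreover,
$$\|[g]\|\le(2w)^d\langle g\rangle,\qquad\|P_s[g]\|\le(dw/s)^{d/2}\langle g\rangle.\tag{6.1}$$
For the second bound, note that the integral of $F$ against $P_s[g]$ is $\int g(z)\,\mathbb ED_{z_1}\cdots D_{z_d}F(\Pi)\,\pi^d(dz)$. Now apply the Cauchy–Schwarz inequality, (2.2) and $d!\le d^d$.

Say that $[g]$ has *degree $d$* if $g\in L^2(W^d)$ and $\langle g\rangle\le C\ell^d$. Its norm is then at most $C\lambda^d$, and degrees add under multiplication.

*Step 1: a recursion.* Cut time into blocks of length $\ell$, and set
$$u_t=\mathbb 1_{\{Z_t\in W\}}(e_{Z_t}-1),\qquad\eta_i=\prod_{t\in\text{block }i}(1+u_t)-1,\qquad\Phi_i=\prod_{j\le i}(1+\eta_j).$$
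Thus $\|\Phi_i\|=1$ and $\|\eta_i\|\le2$, and $\eta_i=0$ if block $i$ has no visit to $W$. The law of $\Xi_{i\ell}$ is $\mu_i=\mathbb E\Phi_i$. Iterating $\Phi_i=\Phi_{i-1}+\Phi_{i-1}\eta_i$ gives, for $i\ge k$,
$$\Phi_i=\Phi_{i-1}+\sum_{j=1}^{k-1}\Phi_{i-j-1}\,\eta_{i-j+1}\cdots\eta_i+\Phi_{i-k}\,\eta_{i-k+1}\cdots\eta_i.$$
In each term of the sum, one block separates $\Phi_{i-j-1}$ from the other factors. The last term vanishes unless $k$ successive blocks are visited, which has probability at most $M\lambda^k$. With $\omega_j=\mathbb E(\eta_1\cdots\eta_j)$ and $\epsilon=\beta(\ell)+\lambda^k$, we obtain
$$\Big\|\mu_i-\mu_{i-1}-\sum_{j=1}^{k-1}\omega_j\mu_{i-j-1}\Big\|\le C\epsilon\qquad(i\ge k).\tag{6.2}$$

*Step 2: an approximate characteristic root.* Expand $\eta_1\cdots\eta_j$ as the sum of $\prod_{t\in S}u_t$ over the subsets $S$ of the first $j$ blocks which meet each of them. For $\#S<k$, such a term has expectation $[f_S]$.

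Let $N$ be the number of visits in these blocks. The terms with $\#S\ge k$ vanish if $N<k$. Otherwise their sum has norm at most $2^j+\sum_{d<k}2^d\binom Nd\le C\binom Nk$. Since $\mathbb E\binom Nk\le C\lambda^k$,
$$\Big\|\omega_j-\sum_{d=j}^{k-1}\omega_{j,d}\Big\|\le C\lambda^k,$$
where $\omega_{j,d}$ has degree $d$ and $\omega_{1,1}=\ell[\mathbb 1_W]$.

For a scalar $x$, write $\omega_j(x)=\sum_d\omega_{j,d}x^d$ and $\tau(x)=\sum_{d=1}^{k-1}\tau_dx^d$. In the series
$$e^{\tau(x)}-1-\sum_{j=1}^{k-1}\omega_j(x)e^{-j\tau(x)},$$
the coefficient of $x^d$, $d<k$, is $\tau_d$ plus a polynomial in $\tau_1,\dots,\tau_{d-1}$ and the $\omega_{j,d'}$. We choose the $\tau_d$ successively to make these coefficients vanish. Then $\tau_d$ has degree $d$ and $\tau_1=\ell[\mathbb 1_W]$. The series is majorized by a fixed entire function of $\lambda x$. Hence $\zeta=e^{\tau(1)}$ satisfies $\|\zeta^{\pm1}-1\|\le C\lambda$ and
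$$\Big\|\zeta-1-\sum_{j=1}^{k-1}\omega_j\zeta^{-j}\Big\|\le C\lambda^k.\tag{6.3}$$

*Step 3: the powers of $\zeta$ are nearly Poisson.* For $i\ge1$ we have $\zeta^i=P_{i\ell}\,e^{\Lambda}$, where $\Lambda=i(\tau_2+\dots+\tau_{k-1})$. The power $\Lambda^r$ is a sum of at most $k^r$ terms $[g]$, each with $d\in[2r,kr]$ variables and $\langle g\rangle\le(Ci)^r\ell^d$.

If $kr\lambda\le i$, the second bound in (6.1) gives
$$\|P_{i\ell}[g]\|\le(Ci)^r(d\lambda/i)^{d/2}\le(Cr\lambda)^r.$$
If $kr\lambda>i$, the first bound gives $\|P_{i\ell}[g]\|\le(Ci\lambda^2)^r\le(Cr\lambda)^r$. Therefore
$$\|\zeta^i-P_{i\ell}\|\le\sum_{r\ge1}\frac{(Cr\lambda)^r}{r!}\le C\lambda,\tag{6.4}$$
uniformly in $i$. In particular, $\|\zeta^i\|\le2$.

*Step 4: conclusion.* Put $E_i=\mu_i-\zeta\mu_{i-1}$, so that
$$\mu_{i-j-1}=\zeta^{-j}\mu_{i-1}-\sum_{l=1}^j\zeta^{l-j-1}E_{i-l}.$$
Substituting in (6.2) and using (6.3), we get
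$$\|E_i\|\le C\epsilon+C\lambda\sum_{l=1}^{k-1}\|E_{i-l}\|\qquad(i\ge k).$$
For $i<k$ we have $\|E_i\|\le C\lambda$. Summation up to $m=\lfloor n/\ell\rfloor$ yields $\sum_{i\le m}\|E_i\|\le C(\lambda+m\epsilon)$, because $\lambda$ is small. Since $\mu_m-\zeta^m=\sum_{i\le m}\zeta^{m-i}E_i$, (6.4) gives
$$\|\mu_m-P_{m\ell}\|\le C(\lambda+m\epsilon).$$
Replacing $m\ell$ by $n$ changes each law by at most $\lambda$ in total variation. By Section 2.3, $P_n$ is within $w$ of the law of the i.i.d. content. $\square$

### 6.2. Conditional densities

Write $A\preceq B$ if $A\le(pMn^{1/p}\log n)^CB$ for an absolute constant $C$. Let $r_*$ be the largest power of two not exceeding $\sqrt{n/w}$, and put
$$b(r)=\beta_W(r)+n^{-2},\qquad\kappa=b(1)+w\sum_{r=1}^{r_*}b(r).$$
Since $b$ is nonincreasing and at least $n^{-2}$,
$$b(r)^{1-2/p}\preceq b(r),\qquad b(r)(1+rw)\le\kappa\ \ (r\le r_*),\qquad\frac n{r_*}b(r_*)\le2\sqrt{nw}\,b(r_*)\le4\kappa.\tag{6.5}$$

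Let $|\cdot|$ denote the norm of $L^2(\nu)$. If $\int u\,d\nu=0$, the Cauchy–Schwarz inequality and $w\le1/2$ give $|u|^2\le2\int_Wu^2\,d\pi$. By (B$_p$) and Jensen's inequality, every conditional density $q=q_t(\cdot|T)$ therefore satisfies
$$\big(\mathbb E|q-1|^p\big)^{2/p}\le8M^2w.\tag{6.6}$$

We will prove that $\Delta_n(W)^2\preceq\kappa$. The first lemma shows that the past and the future of $(V_t)$ are nearly independent even without a gap.

LEMMA 1. *For every $\ell\ge1$,*
$$\beta_W(1)\le2\ell^2\Big(w^2+\sup_{s\ne t}\mathbb P(Z_s\in W,Z_t\in W)\Big)+3\beta(\ell).$$

PROOF. Let $\mu$ be the joint law of $(V_t)_{t\le0}$ and $(V_t)_{t\ge1}$ minus the product of their laws. Let $R_-$ and $R_+$ act on measures by blanking the coordinates in $(-\ell,0]$ and $[1,\ell]$, respectively. Then
$$\mu=(I-R_-)(I-R_+)\mu+R_-\mu+R_+\mu-R_-R_+\mu.$$
Each of the last three terms has variation norm at most $2\beta(\ell)$. The operator in the first term has norm at most 4, and it annihilates the part of $\mu$ on which either stretch is blank. A union bound over the $\ell^2$ pairs of times finishes the proof. $\square$

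By Hölder's inequality and (B$_p$), $\mathbb P(Z_s\in W,Z_t\in W)\le Mw^{2-1/p}\preceq w^2$. Also, since $r_*\le n$ and $nw\ge1$,
$$\kappa\le2\beta_W(1)+2w^2+w\sum_{1/w<r\le r_*}\beta(r).$$
Thus $\Delta_n(W)^2\preceq\kappa$ implies Theorem 2.

We now reveal the observations in random order. Let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, independent of the data, and put $T^i=\{\sigma(1),\dots,\sigma(i)\}$. Given the first $i$ times and their values, $V_{\sigma(i+1)}$ has density
$$\bar q_i=\frac1{n-i}\sum_{t\notin T^i}q_t(\cdot|T^i),$$
where $t$ ranges over $\{1,\dots,n\}$. Set $\mathcal E=\sum_{i=0}^{n-1}|\bar q_i-1|^2$.

LEMMA 2. $\Delta_n(W)^2\le4\,\mathbb E\min(\mathcal E,1)$.

PROOF. Put $x=\mathbb E\min(\mathcal E,1)$. Let $V'_{i+1}=V_{\sigma(i+1)}$ if $\sum_{j\le i}|\bar q_j-1|^2\le1$, and let $V'_{i+1}$ be a fresh draw from $\nu$ otherwise. The two sequences differ with probability at most $\mathbb P(\mathcal E>1)\le x$.

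By the chain rule, convexity and $\int q\log q\,d\nu\le|q-1|^2$, the relative entropy of the law of $V'$ with respect to $\nu^n$ is at most $x$. The content is unaffected by $\sigma$. Pinsker's inequality therefore gives $\Delta_n(W)\le x+\sqrt{x/2}\le2\sqrt x$. $\square$

The main difficulty is that $q_t(\cdot|T)$ depends on the whole sample, so that mixing cannot be applied to it directly. The next lemma controls the total change in these densities when two intervals are joined.

Let $B\subset\{1,\dots,n\}$ be the union of adjacent nonempty intervals $B'<B''$, and let $B_t$ be the one containing $t$. For $t\in B\setminus T$, put
$$d_t(T)=q_t(\cdot|T\cap B)-q_t(\cdot|T\cap B_t).$$

LEMMA 3. *There is an event $G_B$, determined by $V_B$, such that $\mathbb P(G_B^c)\le2b(r_*)$, $\mathbb P(G_B^c)=0$ if $\#B\le r_*$, and*
$$\mathbb E\Big[\mathbb 1_{G_B}\sum_{t\in B}|d_t(T_t)|^2\Big]\preceq\kappa$$
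*for every ordering of $B$, where $T_t$ is the set of predecessors of $t$.*

PROOF. Shift time so that $B''=[1,m]$. Write $f_T$ for the density of $V_T$, evaluated at $V_T$, and set
$$R_r=\frac{f_{B'\cup[r,m]}}{f_{B'}\,f_{[r,m]}},$$
so that $R_r=1$ for $r>m$. If $R$ is the ratio of the true density to another probability density at total variation distance $\delta$, then
$$\mathbb E(1-1/R)^+=\delta,\qquad\log^+R\le(1-1/R)^+(1+\log^+R).\tag{6.7}$$
Take $G=G_B=\{R_{r_*}\le2\}$. The assertions on its probability follow, and $\mathbb E[\mathbb 1_G\log^+R_{r_*}]\le2b(r_*)$.

For $r=1,2,4,\dots,r_*/2$, write $R_r/R_{2r}=g/g'$. Here $g$ and $g'$ are the conditional densities of the values in $[r,2r)\cap B''$ given $V_{B'\cup[2r,m]}$ and $V_{[2r,m]}$, respectively. This is the ratio of the true density to $f_{B'\cup[2r,m]}\,g'$. Comparing both with $f_{B'}f_{[r,m]}$ shows that $\delta\le2b(r)$.

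Now $g$ is a product of at most $r$ successive conditional densities $q_t(V_t)$, each of which has conditional mean $1+|q_t-1|^2$. With $\chi=\sum_t|q_t-1|^2$, it follows that $\mathbb E(ge^{-\chi})\le1$. Also $\mathbb E(1/g')\le1$. Hence $\log g-\chi$ and $-\log g'$ each exceed $x$ with probability at most $e^{-x}$. By (6.6),
$$\|1+\log^+(g/g')\|_{p/2}\le1+p+8M^2rw.$$
Hölder's inequality, (6.7) and (6.5) give $\mathbb E\log^+(R_r/R_{2r})\preceq b(r)(1+rw)\le\kappa$. Summing over $r$,
$$\mathbb E[\mathbb 1_G\log^+R_1]\preceq\kappa.\tag{6.8}$$

Fix an ordering. Put $q_t=q_t(\cdot|T_t)$, $q_t'=q_t(\cdot|T_t\cap B_t)$ and
$$H_t=\int\big(\sqrt{q_t}-\sqrt{q_t'}\big)^2d\nu,\qquad H=\sum_{t\in B}H_t.$$
Then $R_1=\prod_t(q_t/q_t')(V_t)$. Given $V_{T_t}$, the variable $(q'_t/q_t)^{1/2}(V_t)$ has mean $1-H_t/2$. Thus $\mathbb E\exp\{(H-\log R_1)/2\}\le1$. Applying $x\le e^x-1$ on $G$ and then (6.8), we get
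$$\mathbb E[\mathbb 1_GH]\le\mathbb E[\mathbb 1_G\log^+R_1]+2\mathbb P(G^c)\preceq\kappa.$$

Finally, for any $K>0$,
$$(q_t-q_t')^2\le4K\big(\sqrt{q_t}-\sqrt{q_t'}\big)^2+K^{2-p}\big(q_t^p+q_t'^{\,p}\big).$$
Choose $K=(M^pn^3)^{1/(p-2)}\preceq1$. The expectation in the lemma is then at most $8K\,\mathbb E[\mathbb 1_GH]+4n^{-2}\preceq\kappa$. $\square$

PROOF OF THEOREM 2. *Step 1: dyadic decomposition.* The blocks of level $j$ are the nonempty sets $(l2^j,(l+1)2^j]\cap\{1,\dots,n\}$, for $0\le j\le J=\lceil\log_2n\rceil$. For a block $B$ of level $j\ge1$, define $d_t$ and $G_B$ from its two halves of level $j-1$. If the second half is empty, take $d_t=0$ and let $G_B$ be the whole space. Put
$$S_B=\Big(\frac1{n-i}\sum_{t\in B\setminus T^i}d_t(T^i)\Big)_{0\le i<n}\in L^2(\nu)^n,$$
and denote the norm of this Hilbert space also by $|\cdot|$.

Let $\Sigma_j$ be the sum of the $S_B$ over level $j$. By telescoping, $\mathcal E=|\Sigma_1+\dots+\Sigma_J|^2$. Hence $\min(\mathcal E,1)\le J\sum_j\min(|\Sigma_j|^2,1)$, and by Lemma 2 it suffices to show that
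$$\mathbb E\min(|\Sigma_j|^2,1)\preceq\kappa\qquad(1\le j\le J).\tag{6.9}$$

*Step 2: one block.* Write $\mathbb E'$ for expectation given $\sigma$. Given $\sigma$, the vector $S_B$ is a centered function of $V_B$. With $m_B=(\mathbb E'|S_B|^p)^{1/p}$, we claim that
$$\mathbb Em_B^2\preceq\frac{w(\#B)^2}n,\qquad\mathbb E\big[\mathbb 1_{G_B}|S_B|^2\big]\preceq\kappa\,\frac{\#B}n.\tag{6.10}$$
The proportion $\rho_i=\#(B\setminus T^i)/(n-i)$ is hypergeometric, with mean $\rho=\#B/n$ and variance at most $\rho/(n-i)$. Thus $\sum_i\mathbb E(\rho_i-\rho)^2\preceq\rho$. Minkowski's inequality and (6.6) give $m_B^2\le32M^2w\sum_i\rho_i^2$, which proves the first claim.

For the second, put
$$e_i=\frac1{n-i}\sum_{t\in B\setminus T^i}\mathbb E'\big[\mathbb 1_{G_B}|d_t(T^i)|^2\big].$$
Since $\sigma(i+1)$ is uniform outside $T^i$, averaging Lemma 3 over orderings gives $\sum_i\mathbb Ee_i\preceq\kappa$. Each term of $e_i$ occurs in some ordering, so Lemma 3 also gives $e_i\preceq\rho_i\kappa$. By the Cauchy–Schwarz inequality and $(\rho_i-2\rho)^+\rho_i\le(\rho_i-\rho)^2$,
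$$\mathbb E\big[\mathbb 1_{G_B}|S_B|^2\big]\le\sum_i\mathbb E(\rho_ie_i)\preceq\rho\sum_i\mathbb Ee_i+\kappa\sum_i\mathbb E(\rho_i-\rho)^2\preceq\rho\kappa.$$

*Step 3: one level.* Let $L=2^j$. There are at most $3n/L$ blocks of level $j$. The events $G_B$ can fail only if $L>r_*$, so by (6.5) they all hold except with probability $O(\kappa)$. When they all hold,
$$\Sigma_j=\sum_Ba_B+\sum_BU_B,\qquad a_B=\mathbb E'[\mathbb 1_{G_B}S_B],\quad U_B=\mathbb 1_{G_B}S_B-a_B.$$
Since $S_B$ is centered, $|a_B|\le\mathbb P(G_B^c)^{1-1/p}m_B$. By (6.10) and (6.5),
$$\mathbb E\sum_B|a_B|\preceq\sqrt{nw}\,b(r_*)\le2\kappa.$$

Group the blocks into consecutive dyadic intervals of length $\max(L,r_*)$, and treat odd and even groups separately. Given $\sigma$, the groups of one parity can be replaced by independent copies at a total variation cost of at most $(n/r_*)b(r_*)\le4\kappa$. For independent groups, the second moment of the sum is the sum of the second moments.

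In these second moments, equal and adjacent blocks contribute at most $3\sum_B\mathbb E|U_B|^2\preceq\kappa$, by (6.10). For two blocks of one group with $l\ge1$ blocks between them, we have $lL\le r_*$. Applying (2.1) to $(V_t)$ given $\sigma$, and then (6.10), bounds their contribution by $b(lL)wL^2/n$, up to $\preceq$. All such pairs together contribute
$$\preceq wL\sum_{1\le l\le r_*/L}b(lL)\le w\sum_{r\le r_*}b(r)\le\kappa.$$
This proves (6.9) and the theorem. $\square$

### 6.3. Critical bandwidths

PROOF OF THEOREM 3. Theorem 1 with $\ell=\lceil w^{-k/(k+a)}\rceil$ gives
$$\Delta_n=O\big(w^{a/(k+a)}+nw^{1/\gamma_k(a)}\big).$$
Theorem 2 with $\ell=\lceil w^{-2/(a+2)}\rceil$ and large $p$ gives, for every $\varepsilon>0$,
$$\Delta_n^2=O\Big(n^\varepsilon\big(w^{2a/(a+2)}+n^{(1-a)/2}w^{(1+a)/2}\big)\Big).$$
These bounds prove the two positive assertions.

Both counterexamples use a system of random intervals. Independently at each time $s$, at most one interval starts. It equals $[s,s+2^j)$ with probability $p_j=j^{-2}2^{-j(1+a)}$, for $j\ge j_0$. We take $j_0$ so large that $\sum_{j\ge j_0}2^jp_j\le1/2$ and, for (i), $2^{j_0}>2k$.

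A covered time is *governed* by the longest interval covering it, the earliest in case of a tie. Each interval carries an independent mark. The value $X_t$ will depend only on the marked interval governing $t$ and on independent randomness. Deleting the intervals which start at times $\le0$ makes the future independent of the past. Consequently,
$$\beta(r)\le2\sum_{2^j>r}2^jp_j=O(r^{-a}).$$

Call an interval *intact* if it meets no other interval at least as long. An interval of length $2^j$ fails to be intact with probability at most $\sum_{i\ge j}2^{i+1}p_i$, which tends to zero as $j\to\infty$. Suppose that $j=j(n)\to\infty$ and $np_j\to\infty$. The number of intervals of length $2^j$ inside $[1,n]$ is binomial with mean asymptotic to $np_j$, and the expected number which are not intact is $o(np_j)$. Hence the number $N$ of intact ones tends to infinity in probability. Put $h=n^{-\gamma}$.

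(i) An interval of length $2^j$ selects $k+1$ distinct times of its own, uniformly at random. It offers them $k$ independent uniform values on $[-\epsilon_j,\epsilon_j]$ and the mean of these values, where $\epsilon_j=2^{-j(1+a/k)}$. If $t$ is selected by its governing interval, $X_t$ is the offered value. Otherwise $X_t$ is a fresh uniform variable on $[-1,1]$. The marginal density is at least $1/4$ on $[-1,1]$.

Any $d\le k$ of the offered values have a joint density bounded by $C\epsilon_j^{-d}$. For $d$ given times, the intensity measure of the values offered to all of them by a single interval therefore has density at most
$$C\sum_j2^jp_j\,2^{-jd}\epsilon_j^{-d}=C\sum_jj^{-2}2^{-ja(1-d/k)}<\infty.$$
Different intervals are independent. Summing over the ways of assigning at most $k$ times to intervals or to fresh variables, we find that the joint densities up to order $k$ are uniformly bounded. In particular, (A$_k$) holds and $\pi([-h,h])\asymp h$.

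Take the smallest $j$ with $\epsilon_j\le h$. Then $np_j\asymp nh^{1/\gamma_k(a)}/\log^2n\to\infty$. With probability tending to one, the window contains $k+1$ points of which one is the mean of the others. For an i.i.d. sample with a density, this event has probability zero.

(ii) Give each interval a symmetric random sign. Let $S_t$ be the sign of the interval governing $t$, and $S_t=0$ if there is none. Given the marked intervals, let the $X_t$ be independent with densities
$$1+\tfrac12S_t\operatorname{sgn}(x)\tag{6.11}$$
with respect to the uniform law on $[-1,1]$. The marginal law is uniform. All conditional densities are averages of (6.11), and so are at most $3/2$.

Consider the window statistic
$$D=\sum_{t=1}^n\operatorname{sgn}(X_t)\mathbb 1_{\{|X_t|\le h\}}.$$
Under independence, $D=O_P(\sqrt{nh})$. For our process, $D$ has conditional mean $(h/2)\sum_tS_t$ and conditional variance at most $nh$.

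Take $2^j\asymp\sqrt{n/h}\,\log n$. Then $np_j\to\infty$, because $\gamma<\gamma_*(a)$. Given the intervals and all other signs, $2^{-j}\sum_tS_t$ is a constant plus a sum of $N$ independent signs. Hence $\mathbb P(|\sum_tS_t|<2^j)\to0$, and $|D|/\sqrt{nh}\to\infty$ in probability. $\square$

PROOF OF PROPOSITION 1. Modify the last construction as follows. Intervals have the single length $L=\lceil w^{-2/(a+2)}\rceil$ and start with probability $1/L$. In (6.11), replace $\operatorname{sgn}(x)$ by $\operatorname{sgn}(x)\mathbb 1_{\{|x|\le w\}}$. For small $w$, the length $L$ is large and $Lw\le1/2$, so that $L\le n/2$.

Given $(V_t)$, the values outside the window are i.i.d., so $\beta=\beta_W$. The visits to the window are independent, and $\beta(L)=0$. Lemma 1 gives $\beta(1)\le4L^2w^2\le CL^{-a}$. Hence $\beta(r)\le Cr^{-a}$ for all $r$.

Let $D$ be as above with $h=w$, and put
$$u=(nw)^{-1/2},\qquad\varphi=1-w+w\cos u,\qquad\alpha=\arctan\frac{w\sin u}{2\varphi}.$$
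Then $\varphi^n\ge1/2$ and $c\sqrt{w/n}\le\alpha\le\tan\alpha\le\sqrt{w/n}$. Under independence, $\mathbb E\cos(uD)=\varphi^n$. For our process, the conditional characteristic function of the $t$th summand at $u$ is $\varphi(1+iS_t\tan\alpha)$. Averaging over the signs gives
$$\mathbb E\cos(uD)\le\varphi^ne^{w/2}\,\mathbb E|\cos L\alpha|^N,$$
where $N$ counts the intact intervals in $[1,n]$.

We have $N\le n/L$ and $\mathbb EN\ge cn/L$. Since $L\alpha\le1$ and $NL^2\alpha^2\le1$,
$$\mathbb E|\cos L\alpha|^N\le1-\tfrac14L^2\alpha^2\,\mathbb EN\le1-cLw.$$
For large $L$, the two expectations of $\cos(uD)$ thus differ by at least $c'Lw\ge c'w^{a/(a+2)}$. $\square$

### 6.4. Weak dependence

PROOF OF PROPOSITION 2. Let $\varepsilon_{t,i}$, $t\in\mathbb Z$, $i\ge1$, be independent symmetric signs, and put
$$S_{t,i}=\operatorname{sgn}\big(\varepsilon_{t,i}+\dots+\varepsilon_{t-2^i,i}\big),\qquad\delta_i=(i+1)^{-2}.$$
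Given all signs, draw the binary digits of all the $X_t$ independently. Digit number $2^i$ of $X_t$ equals 1 with probability $(1+\delta_iS_{t,i})/2$, and the other digits are fair. This defines a causal Bernoulli shift with uniform marginal.

Let $\phi_i(x)$ be $1$ or $-1$ according as digit $2^i$ of $x$ is 1 or 0. Given the signs, $X_t$ has density $\prod_i(1+\delta_iS_{t,i}\phi_i(x))$, which lies in $[1/2,2]$. Hence $q_t\le2$.

The first $r-1$ digits of all $X_t$, $t\ge r$, are jointly independent of $(X_s)_{s\le0}$. Truncation to these digits changes a Lipschitz function $G$ of $v$ values by at most $v\operatorname{Lip}(G)2^{1-r}$. This gives weak dependence with $\theta_r=2^{2-r}$.

Choose $i$ with $n^3\le2^i<2n^3$. Since $\mathbb P(S_{t,i}\ne S_{t+1,i})=O(2^{-i/2})$, the sign $S_{t,i}$ is constant on $[1,n]$ with probability tending to one. Consider
$$D=\sum_{t=1}^n\phi_i(X_t)\mathbb 1_{\{X_t\in W_n\}}.$$
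Except on two dyadic intervals, the first $2^i-1$ digits determine membership in $W_n$. Given the signs, $D$ therefore has variance at most $2nw$ and mean
$$\delta_i\sum_{t=1}^nS_{t,i}\,\mathbb P(X_t\in W_n\mid\text{signs})+o(1).$$
When $S_{t,i}$ is constant, this mean has modulus at least $\delta_inw/2-o(1)$, where $\delta_i\asymp\log^{-2}n$. Thus $|D|/\sqrt{nw}\to\infty$ in probability, whereas $D=O_P(\sqrt{nw})$ under independence. $\square$
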